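# Exact Minimal Penalties for Gaussian Mixture Order Estimation in Unbounded Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalised likelihood is the standard way to choose the number of components of a Gaussian mixture. The smallest penalty that keeps this choice consistent is known only up to a constant, and only when the means lie in a bounded or very slowly growing set. We determine its exact constant for Gaussian location mixtures in $\mathbb R^d$, with no bound on the means or on the number of components. For a penalty of $c\log\log n$ per component, the threshold is $c=d/2+1$ for strong consistency and $c=d/2$ for consistency in probability, whatever the true mixture. We also count the spurious components selected below each threshold. If the means are restricted to radius $(\log n)^\gamma$, the same results hold with $d\min(\gamma,1/2)$ in place of $d/2$. Finally, we show that the constant $d/2+1$ limits the sensitivity of every strongly consistent estimator.

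## 1 Introduction

A Gaussian mixture is usually fitted by maximising the likelihood for each number of components, called the order, and then subtracting a penalty for each component. A large penalty hides faint components and a small one creates spurious ones. Csiszár and Shields (2000), working with Markov chains, raised the problem of finding the smallest penalty that recovers the true order without a prior bound on it.

For mixtures, the best result is due to Gassiat and van Handel (2013). They show that the minimal penalty has order $\log\log n$ when the means lie in a known bounded set. Their result has two limitations. First, the critical constant is not identified. They point out that it may depend on the unknown density, in which case the minimal penalty could not be implemented. Second, a bound on the means is rarely available. Their $\log\log n$ result allows the radius of the parameter space to grow like $\sqrt{\log\log n}$, whereas the sample itself spreads to radius $\sqrt{2\log n}$. The ordinary unconstrained fit is therefore not covered.

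We resolve both issues.

- We find the likelihood gained by $r$ superfluous components, uniformly in $r$, and a law of the iterated logarithm for each fixed $r$. The price of an expanding parameter space is the logarithm of its volume, and this price stops growing at radius $\sqrt{\log n}$.
- We deduce the critical constants for weak and strong consistency, and the number of spurious components below them. Neither constant depends on the true mixture.
- We exhibit a family of faint components on which no strongly consistent estimator has a better detection threshold than penalised likelihood with a near-minimal penalty.

## 2 Related Work

One line of work concerns order estimation. Keribin (2000) proves consistency of penalised likelihood with bounded order and compact parameters. Nguyen and Nguyen (2025) weaken the regularity conditions by slightly enlarging the BIC penalty. Gassiat and van Handel (2013, 2014) remove the bound on the order. For Gaussian means of norm at most $T$, their entropy bound costs order $T^2$ per component. This gives consistency of penalties just above $\log\log n$ when $T=O(\sqrt{\log\log n})$, and of BIC when $T=o(\sqrt{\log n})$. Our leading cost is $d\log T$. Gassiat and Naulet (2026) study the different question of minimax order estimation for separated mixtures.

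A second line concerns likelihood ratios. Hartigan (1985) showed, using well separated candidate means, that the ratio for one extra component diverges when the means are unbounded. For a standard normal null on the line, Bickel and Chernoff (1993) and Liu and Shao (2004) obtained the rate $\frac12\log\log n$ and the limit law. Jiang and Zhang (2019) bound the ratio over all mixing distributions. Zhang and Volgushev (2025) show that it is tight when the means are bounded and the null is a finite mixture. Order estimation needs in addition sharp bounds that hold for all orders at once and along the whole sample path.

We use several known techniques. Bounding likelihoods by code lengths follows Barron and Cover (1991), and randomised codewords appear in Barron et al. (2008). Union bounds over geometric epochs are standard in sequential analysis (Howard et al., 2021). Our lower bounds use Hartigan's separated means, averaging over alternatives (Ingster and Suslina, 2003), and, in the spirit of Farrell (1964), the many sample sizes at which an error can occur.

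## 3 Preliminaries

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$ and $\varphi_\theta(x)=\varphi(x-\theta)$. A probability measure $G$ defines the mixture $f_G=\int\varphi_\theta\,dG(\theta)$. We observe i.i.d. points $X_1,X_2,\dots$ with density $f_0=f_{G_0}$, where
$$G_0=\sum_{j=1}^k\pi_j\delta_{\mu_j},$$
the $\pi_j$ are positive and the $\mu_j$ are distinct. We write
$$L_n(f)=\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i)},\qquad H(f)^2=\int(\sqrt f-\sqrt{f_0})^2,\qquad \lambda_n=\log\log n .$$

**Consistency:** An estimator of the order is *weakly consistent* if it equals $k$ with probability tending to one. It is *strongly consistent* if, almost surely, it equals $k$ for all large $n$.

## 4 Problem Setup and the Minimal Penalty

Fix $\gamma\in(0,\infty]$. The parameter space at time $n$ is $\Theta_n=\{\theta:|\theta|\le(\log n)^\gamma\}$, with $\Theta_n=\mathbb R^d$ if $\gamma=\infty$. Set
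$$\bar\gamma=\min(\gamma,1/2),\qquad \kappa=d\bar\gamma .$$
The unconstrained problem has $\kappa=d/2$. Define
$$\ell_n(q)=\sup\{L_n(f_G): G\text{ has at most }q\text{ atoms, all in }\Theta_n\}.$$
Given a penalty $\mathrm{pen}_n>0$, the estimator $\hat q_n$ is the smallest maximiser of $\ell_n(q)-q\,\mathrm{pen}_n$ over all $q\ge1$. It does not depend on $f_0$, which contributes the same term for every $q$.

### 4.1 Analysis of the Likelihood Gain

The gain from $r$ superfluous components is described by
$$\Phi_n(r)=r\log_+\frac{(\log n)^\kappa}{r},\qquad \log_+=\max(\log,0).$$
The Supplementary Material contains the proofs of all theorems.

**Theorem 1 (Upper bound).** Let $\varepsilon>0$.

- (a) With probability tending to one, $\ell_n(k+r)\le\Phi_n(r)+\varepsilon r\lambda_n$ for all $r\ge1$.
- (b) Almost surely, for all large $n$, $\ell_n(k+r)\le\Phi_n(r)+\lambda_n+\varepsilon r\lambda_n$ for all $r\ge1$.
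- (c) There is $\delta>0$ such that almost surely, for all large $n$, $\ell_n(q)\le-\delta n$ for all $q<k$.

Let $D_n(r)=\ell_n(k+r)-\ell_n(k+r-1)$ be the gain from the $r$-th superfluous component.

**Theorem 2 (Lower bound).**

- (a) Let $0<u<\kappa$ and $\varepsilon>0$. With probability tending to one, $D_n(r)\ge u\lambda_n$ for all $1\le r\le(\log n)^{\kappa-u-\varepsilon}$.
- (b) Let $r\ge1$ and $u<\kappa+1/r$. Almost surely, $\min_{1\le i\le r}D_n(i)\ge u\lambda_n$ for infinitely many $n$.

**Matching rates.** Since $\ell_n(k)\ge0$ for large $n$, the two theorems give
$$\sup_{r\ge1}\frac{|\ell_n(k+r)-\ell_n(k)-\Phi_n(r)|}{r\lambda_n}\to0\quad\text{in probability}.$$
Here Theorem 2(a) is applied with $u$ ranging over the multiples of $\varepsilon$ in $(0,\kappa)$. For each fixed $r$ they also give
$$\limsup_{n\to\infty}\frac{\ell_n(k+r)-\ell_n(k)}{\log\log n}=r\kappa+1\quad\text{almost surely}.$$

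### 4.2 Consistency of the Order Estimator

**Theorem 3 (Minimal penalty).** Suppose that $\mathrm{pen}_n=o(n)$ and $\mathrm{pen}_n/\lambda_n\to c\in(0,\infty]$.

- If $c>\kappa+1$, then $\hat q_n$ is strongly consistent.
- If $\kappa<c<\kappa+1$, then $\hat q_n$ is weakly but not strongly consistent. Almost surely,
$$\Big\lceil\frac1{c-\kappa}\Big\rceil-1\le\limsup_{n\to\infty}(\hat q_n-k)\le\Big\lfloor\frac1{c-\kappa}\Big\rfloor .$$
The two sides agree unless $1/(c-\kappa)$ is an integer.
- If $c<\kappa$, then $\hat q_n-k=(\log n)^{\kappa-c+o_{\mathbb P}(1)}$.

**Classical criteria.** The criterion of Hannan and Quinn (1979) charges $(d+1)\lambda_n$ per component, and $d+1>d/2+1$. It is therefore strongly consistent with no constraint on the means or the order. So is BIC, which has $c=\infty$.

## 5 Optimality among All Estimators

We next ask whether another strongly consistent method could detect fainter components. Let $m=\lceil\log n\rceil$. Define the set of *probes* $\mathcal P_m$ to be the points of the lattice $(\log m)\mathbb Z^d$ with
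$$m^{\bar\gamma}/200\le|\theta|\le m^{\bar\gamma}/100 .$$
Let $\sigma_\theta^2=\int\varphi_\theta^2/f_0-1$. For $\theta\in\mathcal P_m$ and $u>0$, set
$$G_{n,\theta,u}=(1-w)G_0+w\delta_\theta,\qquad w=\frac{\sqrt{2u\lambda_n}}{\sigma_\theta\sqrt n}.$$
For large $n$ this mixture has order $k+1$, and its $\chi^2$ divergence from $f_0$ is $2u\lambda_n/n$. Let $\mathbb P_{n,\theta,u}$ be the law of $n$ observations from it.

**Theorem 4 (Detection threshold).**

- (a) If $\mathrm{pen}_n/\lambda_n\to c<u$, then $\min_{\theta\in\mathcal P_m}\mathbb P_{n,\theta,u}(\hat q_n>k)\to1$.
- (b) If $u<\kappa+1$, every estimator $\tilde q_n$ that is strongly consistent at $G_0$ satisfies
$$\limsup_{n\to\infty}\max_{\theta\in\mathcal P_m}\mathbb P_{n,\theta,u}(\tilde q_n=k)=1 .$$

Thus, for $u>\kappa+1$, a suitable penalty gives both strong consistency and detection of this family. For $u<\kappa+1$, no estimator gives both.

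## 6 Discussion

**On the two terms of the constant.** A superfluous component chooses among about $(\log n)^\kappa$ nearly independent locations. A strongly consistent estimator must also succeed at about $\log n$ nearly independent sample sizes up to $n$. The logarithm of the product is $(\kappa+1)\lambda_n$. Several superfluous components each choose a location but share one sample size, which explains $r\kappa+1$.

**On bounded parameter spaces.** Shrinking the parameter space only decreases $\ell_n(q)$. Suppose it contains the true means and has radius $(\log n)^{o(1)}$. Applying Theorem 1 with arbitrarily small $\gamma$ shows that every $c>1$ is strongly consistent. This covers both the compact case and the radius $O(\sqrt{\log\log n})$ of Gassiat and van Handel (2013).

**On the scope.** The dimension and the true mixture are fixed, and the common covariance is known. The results are asymptotic. We do not decide the boundary cases $c=\kappa$ and $c=\kappa+1$.

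## 7 Conclusion

For unconstrained Gaussian location mixtures, the critical penalty per component is $(d/2+1)\log\log n$ for strong consistency and $(d/2)\log\log n$ for weak consistency. Both can be computed without knowing the mixture, and the first constant is also a detection limit for all strongly consistent estimators.

# Supplementary Material

Section A collects auxiliary results. Sections B to E prove Theorems 1 to 4.

Throughout, $n$ is sufficiently large and $C$ denotes constants depending only on $d$, $G_0$ and $\gamma$. The *scale* of $n$ is $m=\lceil\log n\rceil$. We set $N=e^m$, so that $n\le N\le en$. We write $\nu_m$ for any deterministic quantity that is $O(m^{-A})$ for every $A$. Both $C$ and $\nu_m$ may change from line to line. Define
$$B=\{|x|\le2\sqrt m\},\qquad \tau=N^{-1}m^{-d-2},\qquad \Omega=\{f_0\ge\tau\},\qquad f_\tau=f_0+\tau .$$
Outside $B$ we have $f_0\le e^{-2m+O(\sqrt m)}<\tau$, so $\Omega\subset B$. For an array $a=(a_\alpha)$ indexed by multi-indices, let $\Pi_a(y)=\sum_\alpha a_\alpha y^\alpha/\alpha!$.

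## A Auxiliary Results

### A.1 Properties of the Sample

For $\beta\in[1/2,1)$ and an integrable function $v\ge0$, let
$$\Lambda^\beta_n(v)=\beta L_n(v)+n\Big(1-\int v^\beta f_0^{1-\beta}\Big).$$
The AM–GM inequality gives $f^\beta f_0^{1-\beta}\le(2\beta-1)f+(2-2\beta)\sqrt{ff_0}$. Hence every density $f$ satisfies
$$1-\int f^\beta f_0^{1-\beta}\ge(1-\beta)H(f)^2. \tag{1}$$

**Lemma 1.** Let a deterministic countable family of such functions have lengths satisfying $\sum_ve^{-\mathrm{len}(v)}\le1$. With probability at least $1-e^{-x}$, we have $\Lambda_n^\beta(v)\le\mathrm{len}(v)+x$ for all $n$ and $v$.

*Proof.* Put $t=\int v^\beta f_0^{1-\beta}$. Each observation multiplies $e^{\Lambda_n^\beta(v)}$ by an independent factor of mean $te^{1-t}\le1$. So $\sum_ve^{\Lambda_n^\beta(v)-\mathrm{len}(v)}$ is a nonnegative supermartingale starting at no more than one. Apply Ville's maximal inequality. ∎

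The likelihood bound in the next lemma is of a standard type; see Saha and Guntuboyina (2020).

**Lemma 2.** Almost surely, the following hold for all large $n$.

- **(E1)** $X_1,\dots,X_n\in B$, and $L_n(f_G)+nH(f_G)^2\le Cm^{d+1}$ for every probability measure $G$.
- **(E2)** $X_1,\dots,X_n\in\Omega$, $\ \sum_{i\le n}1/f_0(X_i)\le Nm^{d+2}$, and $\sum_{i\le n}e^{2\|X_i\|_1}\le Cn$.

Moreover, (E1) fails with probability at most $2e^{-m/2}$.

*Proof.* Since $\mathbb P(X_1\notin B)\le e^{-2m+O(\sqrt m)}$, some $X_i$ with $i\le N$ lies outside $B$ with probability at most $e^{-m/2}$.

Let $x\in B$. If $|\theta|>6\sqrt m$, then $\varphi_\theta(x)\le e^{-8m}$. Otherwise $|\theta\cdot x|\le12m$. In $\varphi_\theta(x)=\varphi(x)e^{-|\theta|^2/2}e^{\theta\cdot x}$, truncating the series of $e^{\theta\cdot x}$ at degree $100m$ then causes an error of at most $e^{-8m}$. So on $B$, every $f_G$ is uniformly within $e^{-8m}$ of one linear space of dimension at most $Cm^d$, and $0\le f_G\le1$.

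A volumetric net now gives at most $\exp(Cm^{d+1})$ nonnegative functions $v$, vanishing outside $B$, such that each $f_G$ satisfies $f_G\le v\le f_G+e^{-4m}$ on $B$ for one of them. For this $v$,
$$\int\sqrt{vf_0}\le1-H(f_G)^2/2+CN^{-2}.$$
Apply Lemma 1 with $\beta=1/2$, equal lengths and $x=m$. This gives (E1) for all $n$ of scale $m$, except with probability $2e^{-m/2}$, which is summable in $m$.

Next, $\mathbb P(X_1\notin\Omega)\le\tau\,\mathrm{vol}(B)+\mathbb P(X_1\notin B)\le CN^{-1}m^{-2}$. Also
$$\mathbb E\sum_{i\le N}\frac{1_\Omega(X_i)}{f_0(X_i)}\le CNm^{d/2}.$$
By a union bound and Markov's inequality, the first two parts of (E2) fail at scale $m$ with probability $O(m^{-2})$. The Borel–Cantelli lemma applies. The third part is the strong law of large numbers. ∎

### A.2 Properties of Mixtures Close to the Truth

Fix $\rho\in(0,1/4]$ such that the closed balls $U_j$ of radius $\rho$ around the $\mu_j$ are disjoint. An atom outside $\bigcup_jU_j$ is called *far*. Write $f_G=f^{\rm near}+g$, where $f^{\rm near}$ comes from the restriction of $G$ to $\bigcup_jU_j$ and $g$ comes from the rest.

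For bounded means, estimates like the following appear in Gassiat and van Handel (2014) and Zhang and Volgushev (2025). The latter also use a nonnegative test function vanishing at the true atoms.

**Lemma 3.** There are $C_0,\delta_0>0$ such that the following hold for every $G$, with $H=H(f_G)$.

- (a) There are arrays $a_1,\dots,a_k$ with $|a_{j,\alpha}|\le C_0H4^{-|\alpha|}$ and
$$f^{\rm near}(x)=f_0(x)+\sum_j\varphi_{\mu_j}(x)\Pi_{a_j}(x-\mu_j).$$
In particular, $|f^{\rm near}-f_0|\le CHe^{\|x\|_1}f_0$.
- (b) $\int g^2/(f_0+g)\le CH^2$.
- (c) If $H<\delta_0$, then $G(U_j)>0$ for every $j$.

*Proof.* Let $\omega(\theta)=\min(1,\min_j|\theta-\mu_j|^2)$ and
$$p(\theta)=\prod_{j=1}^k\big(1-e^{-|\theta-\mu_j|^2/(4k)}\big).$$
Then $\omega\le Cp$ and $p(\mu_j)=0$. Expanding the product writes $p$ as a constant plus a linear combination of Gaussian densities of variance at least $2$. Hence $p=\varphi*\tilde p$ for a bounded function $\tilde p$, and
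$$\int\omega\,dG\le C\int\tilde p\,(f_G-f_0)\le C\|f_G-f_0\|_1\le CH. \tag{2}$$
In particular $\|g\|_1\le CH$.

The first-order Taylor expansion of $\varphi_\theta$ at $\mu_j$ has $L^1$ error at most $C|\theta-\mu_j|^2$. By (2), the function
$$\sum_j\Big[G(U_j)-\pi_j+(x-\mu_j)\cdot\int_{U_j}(\theta-\mu_j)\,dG\Big]\varphi_{\mu_j}(x)$$
therefore has $L^1$ norm at most $CH$. The $k(d+1)$ functions $\varphi_{\mu_j}$ and $(x-\mu_j)_l\varphi_{\mu_j}$ are linearly independent. So
$$|G(U_j)-\pi_j|+\Big|\int_{U_j}(\theta-\mu_j)\,dG\Big|\le CH, \tag{3}$$
which proves (c).

The expansion in (a) holds with
$$a_{j,\alpha}=\int_{U_j}(\theta-\mu_j)^\alpha e^{-|\theta-\mu_j|^2/2}\,dG-\pi_j1_{\{\alpha=0\}}.$$
For $|\alpha|\le1$, the bound follows from (2) and (3). For $|\alpha|\ge2$, use (2) and the bound $|(\theta-\mu_j)^\alpha|\le16\cdot4^{-|\alpha|}\omega(\theta)$ on $U_j$.

Adding $g$ to two functions does not increase their Hellinger distance. By (a),
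$$\|\sqrt{f_0+g}-\sqrt{f_0}\|_2\le\|\sqrt{f_0}-\sqrt{f^{\rm near}}\|_2+H\le CH.$$
Part (b) follows because $(\sqrt{f_0+g}-\sqrt{f_0})^2\ge g^2/(4(f_0+g))$. ∎

The function $f_\tau/\varphi$ is a sum of log-convex functions, so it is log-convex. Therefore $\log(\varphi_\theta^2/f_\tau)+|x|^2/2$ is concave in $x$. It follows that $\varphi_\theta/\sqrt{f_\tau}$ has a unique maximiser $\xi(\theta)$, and
$$\frac{\varphi_\theta(x)}{\sqrt{f_\tau(x)}}\le\frac{\varphi_\theta(\xi(\theta))}{\sqrt{f_\tau(\xi(\theta))}}\,e^{-|x-\xi(\theta)|^2/4}. \tag{4}$$

Call $G$ a *fit* if it has finitely many atoms, all in $\Theta_n\cap B$, and $L_n(f_G)\ge0$.

**Lemma 4.** Assume (E1).

- (a) Every fit satisfies $H(f_G)^2\le Cm^{d+1}/N$, and $f_G\ge f_0/2$ on $B$.
- (b) For $r\ge0$, $\ell_n(k+r)$ is attained by a fit with at most $r$ far atoms.
- (c) Every far atom $w\delta_\theta$ of a fit satisfies, for all $x$,
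$$w\varphi_\theta(x)\le m^CN^{-1/2}\sqrt{f_\tau(x)}\,e^{-|x-\xi(\theta)|^2/4}.$$

*Proof.* (a) The first claim is (E1). The second follows from Lemma 3(a), since $H(f_G)e^{\|x\|_1}\to0$ uniformly on $B$.

(b) Projecting an atom onto $B$ keeps it in $\Theta_n$ and does not increase its distance to any $X_i$. By compactness, the supremum is attained with atoms in $\Theta_n\cap B$. It is nonnegative because $G_0$ is feasible. By (a) and Lemma 3(c), at least $k$ atoms of the maximiser are not far.

(c) Put $\xi=\xi(\theta)$ and $h=w\varphi_\theta(\xi)/\sqrt{f_\tau(\xi)}$. Comparing the maximum with the value at $x=\theta$ gives $\varphi_\theta(\xi)^2\ge\tau/C$. Thus $|\xi-\theta|+|\xi|\le C\sqrt m$.

On the ball of radius $m^{-1/2}$ around $\xi$, the gradients of $\log\varphi_\theta$ and $\log f_\tau$ are $O(\sqrt m)$. So $\varphi_\theta$ and $f_\tau$ vary by bounded factors there, and on this ball
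$$\frac{g^2}{f_0+g}\ge\frac{(w\varphi_\theta)^2}{f_\tau+w\varphi_\theta}\ge C^{-1}\min(h^2,h\sqrt\tau).$$
Lemma 3(b) and part (a) give $\min(h^2,h\sqrt\tau)\le m^C/N$. Hence $h\le m^CN^{-1/2}$, and (4) completes the proof. ∎

### A.3 Unbiased Rounding

**Lemma 5.** For $\eta\in(0,1/2)$, there is a countable set $\mathcal K_\eta$ of finitely supported arrays, with lengths satisfying $\sum_{a'}e^{-\mathrm{len}(a')}\le1$, that has the following property. For every array with $|a_\alpha|\le4^{-|\alpha|}$, there is a random $a'\in\mathcal K_\eta$ such that
$$\mathbb Ea'_\alpha=a_\alpha,\qquad|a'_\alpha-a_\alpha|\le\eta2^{-|\alpha|},\qquad\mathbb E\,\mathrm{len}(a')\le C\log^{d+1}(1/\eta).$$
Consequently, $\mathbb E\Pi_{a'}=\Pi_a$ and $|\Pi_{a'}(y)-\Pi_a(y)|\le\eta e^{\|y\|_1/2}$.

*Proof.* Round $a_\alpha/(\eta2^{-|\alpha|})$ without bias to an adjacent integer $K_\alpha$, and put $a'_\alpha=\eta2^{-|\alpha|}K_\alpha$. Then $\mathbb E|K_\alpha|\le s_\alpha:=2^{-|\alpha|}/\eta$. These numbers are summable, so $a'$ is almost surely finitely supported.

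For $s=s_\alpha$, consider the law on $\mathbb Z$ that gives mass $\frac1{1+s}$ to $0$ and mass $\frac1{2(1+s)}(\frac s{1+s})^{|K|}$ to each $K\ne0$. Define the length of an array as minus the logarithm of its mass under the product of these laws. Coordinate $\alpha$ contributes, in expectation, at most
$$\log(1+s)+s\log(1+1/s)+\min(1,s)\log2 .$$
There are $O(\log^d(1/\eta))$ coordinates with $s_\alpha\ge1$, each contributing $O(\log(1/\eta))$. Each remaining coordinate contributes at most $C\sqrt{s_\alpha}$, and these terms sum to $O(\log^{d-1}(1/\eta))$. ∎

## B Proof of Theorem 1

A measure with fewer than $k$ atoms misses some $U_j$. By Lemma 3(c) and (E1),
$$\ell_n(q)\le-n\delta_0^2+Cm^{d+1}\qquad(q<k). \tag{5}$$
This proves (c). For $r>m^{d+2}$, (E1) gives $\ell_n(k+r)\le r$. It remains to prove (a) and (b) for $1\le r\le m^{d+2}$.

**Idea of the proof.** We express a fit as the mean of a random codeword and apply Lemma 1. Because the rounding is unbiased, it loses likelihood only at second order. By (4), each far atom matters only near one point, so a very coarse rounding is enough. The only cost of leading order is that of naming the locations of the far atoms.

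**The code at scale $m$.** Let $\eta=1/\log m$. Define sets of amplitudes and locations by
$$\mathcal A_m=\{2^lN^{-1/2}:l\in\mathbb Z,\ |l|\le(\log m)^2\},\qquad\mathcal T_m=\{\vartheta\in\eta\mathbb Z^d:|\vartheta|\le3m^{\bar\gamma}\}.$$
Then $|\mathcal T_m|\le Cm^\kappa(\log m)^d$. For $0\le h\le m^CN^{-1/2}$, the smallest $A\in\mathcal A_m$ with $A\ge h$ exists and satisfies
$$A\le2h+\nu_mN^{-1/2}. \tag{6}$$
For $\vartheta\in\mathcal T_m$, put $\psi_\vartheta=\varphi_\vartheta\sqrt{f_\tau(\xi(\vartheta))}/\varphi_\vartheta(\xi(\vartheta))$. By (4),
$$\psi_\vartheta(x)\le\sqrt{f_\tau(x)}\,e^{-|x-\xi(\vartheta)|^2/4}.$$

A codeword consists of:

- an integer $r\ge1$;
- a multiset $\{\vartheta_1,\dots,\vartheta_r\}$ from $\mathcal T_m$, listed in a fixed order;
- amplitudes $A_0,\dots,A_r\in\mathcal A_m$;
- arrays $a'_1,\dots,a'_k,b'_1,\dots,b'_r\in\mathcal K_\eta$.

It represents the function $v=1_\Omega\max(\tilde v,0)$, where
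$$\tilde v(x)=f_0(x)+A_0\sum_{j=1}^k\varphi_{\mu_j}(x)\Pi_{a'_j}(x-\mu_j)+\sum_{l=1}^rA_l\psi_{\vartheta_l}(x)\Pi_{b'_l}\big(4\eta(x-\xi(\vartheta_l))\big).$$
Its length is
$$r\log2+\log\binom{|\mathcal T_m|+r-1}{r}+(r+1)\log|\mathcal A_m|+\sum_j\mathrm{len}(a'_j)+\sum_l\mathrm{len}(b'_l).$$
These lengths satisfy the hypothesis of Lemma 1. The code does not depend on the data, and it depends on $n$ only through $m$.

**Choice of the fit.** Assume (E1) and (E2). Take the maximiser in Lemma 4(b), and replace it by the most likely point $G$ on the segment joining it to $G_0$. Then $G$ is a fit with at most $r$ far atoms. Put $f=f_G$ and $H=H(f)$. We have $L_n(f)\ge\ell_n(k+r)$.

Let $y_i=1-f_0(X_i)/f(X_i)\in[-1,1)$. The function $t\mapsto L_n((1-t)f_0+tf)$ on $[0,1]$ is maximised at $t=1$, so $\sum_iy_i\ge0$. Since $-\log(1-y)\ge y+y^2/4$ on $[-1,1)$, we get $\sum_iy_i^2\le4L_n(f)$. Also $g\le|f-f_0|+|f^{\rm near}-f_0|$. Lemma 3(a) and (E2) then give
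$$\sum_i\frac{g(X_i)^2}{f(X_i)^2}\le8L_n(f)+CnH^2. \tag{7}$$
We now round $f$. We write $\mathbb E'$ for expectation over the rounding, with the sample fixed.

**Part 1: the near atoms.** Let $A_0$ be the smallest amplitude that is at least $C_0H$. Apply Lemma 5 to the arrays $a_j/A_0$ from Lemma 3(a). The result is unbiased for $f^{\rm near}$, with error at most $C\eta(H+N^{-1/2})e^{\|x\|_1}f_0(x)$.

**Part 2: the far atoms.** Add atoms of weight zero, if necessary, so that there are exactly $r$ atoms to encode. For one of them, $w\delta_\theta$, choose $\vartheta\in\mathcal T_m$ with $\|\theta-\vartheta\|_\infty\le\eta$. Put $\xi=\xi(\vartheta)$ and $h=w\varphi_\theta(\xi)/\sqrt{f_\tau(\xi)}$. Lemma 4(c) gives $h\le m^CN^{-1/2}$. With $A$ as in (6),
$$w\varphi_\theta(x)=h\psi_\vartheta(x)e^{(\theta-\vartheta)\cdot(x-\xi)}=A\psi_\vartheta(x)\Pi_b(4\eta(x-\xi)),\qquad b_\alpha=\frac hA\Big(\frac{\theta-\vartheta}{4\eta}\Big)^\alpha .$$
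Since $|b_\alpha|\le4^{-|\alpha|}$, Lemma 5 applies. The rounding error is at most $\eta A\psi_\vartheta(x)e^{2\eta\|x-\xi\|_1}$. There are two cases.

- If $|x-\xi|\le\log m$, then $\eta\|x-\xi\|_1\le\sqrt d$ and $h\psi_\vartheta\le Cw\varphi_\theta$. By (6), the error is at most $C\eta w\varphi_\theta+\nu_mN^{-1/2}\sqrt{f_\tau}$.
- If $|x-\xi|>\log m$, the error is at most $m^Ce^{-(\log m)^2/5}N^{-1/2}\sqrt{f_\tau}=\nu_mN^{-1/2}\sqrt{f_\tau}$.

**Part 3: the loss from rounding.** We sum these errors, using $r\le m^{d+2}$ and $f_\tau\le2f_0$ on $\Omega$. On $\Omega$,
$$|\tilde v-f|\le C\eta g+C\eta(H+N^{-1/2})e^{\|x\|_1}f_0+\nu_mN^{-1/2}\sqrt{f_0}. \tag{8}$$
On $\Omega$ we also have $g\le f$, $f_0\le2f$ and $N^{-1/2}\sqrt{f_0}\le m^{(d+2)/2}f_0$. So the right side of (8) is at most $f/2$. Therefore $v=\tilde v$ and $\mathbb E'v=f$ on $\Omega$. By (7), (8) and (E2),
$$\sum_i\Big(\frac{v(X_i)}{f(X_i)}-1\Big)^2\le C\eta^2\big(L_n(f)+nH^2+1\big).$$

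Fix $\beta\in[1/2,1)$. Use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, Jensen's inequality $\mathbb E'v^\beta\le f^\beta$, and (1). Since $\eta\to0$, for large $n$ we obtain
$$\begin{aligned}\mathbb E'\Lambda^\beta_n(v)&\ge\beta L_n(f)+(1-\beta)nH^2-C\eta^2\big(L_n(f)+nH^2+1\big)\\&\ge(\beta-C\eta^2)L_n(f)-1.\end{aligned} \tag{9}$$

**Combining the bounds.** By Lemma 5 and the inequality $\binom{T+r-1}{r}\le(e(1+T/r))^r$,
$$\mathbb E'\mathrm{len}(v)\le r\log_+(m^\kappa/r)+Cr(\log\log m)^{d+1}=\Phi_n(r)+o(r\lambda_n),$$
uniformly in $r$. On the event of Lemma 1, (9) therefore gives, simultaneously for all $n$ of scale $m$ satisfying (E1) and (E2), and all $r\le m^{d+2}$,
$$(\beta-o(1))\,\ell_n(k+r)\le\Phi_n(r)+o(r\lambda_n)+x .$$

For (a), take $x=\varepsilon'\log m$. The failure probability $m^{-\varepsilon'}$ tends to zero. For (b), take $x=(1+\varepsilon')\log m$. The series $\sum_mm^{-1-\varepsilon'}$ converges, so the Borel–Cantelli lemma applies. Finally, $\Phi_n(r)\le\kappa r\lambda_n$ and $\log m=\lambda_n+o(1)$. Choosing $\varepsilon'$ and $1-\beta$ small enough proves both claims. ∎

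## C Proof of Theorem 2

The probes lie in $\Theta_n$, and their number is $M=|\mathcal P_m|=m^{\kappa+o(1)}$. For $\theta\in\mathcal P_m$, define
$$s_\theta=\frac{\varphi_\theta/f_0-1}{\sigma_\theta},\qquad Z_\theta=\frac1{\sqrt n}\sum_{i\le n}s_\theta(X_i).$$
Each $s_\theta(X_1)$ has mean zero and variance one.

We use the theorem of Bentkus (2003). If $Y_1,\dots,Y_n$ are i.i.d. in $\mathbb R^M$ with mean zero and identity covariance, and $\zeta\sim\mathcal N(0,I_M)$, then every convex set $K$ satisfies
$$\Big|\mathbb P\Big(n^{-1/2}\sum_iY_i\in K\Big)-\mathbb P(\zeta\in K)\Big|\le400M^{1/4}\,\mathbb E|Y_1|^3/\sqrt n .$$

**Lemma 6.** The following hold uniformly over $\theta\in\mathcal P_m$.

- (a) $1/\sigma_\theta=\nu_m$, $\ |s_\theta|\le N^{1/40}$ on $B$, and $\varphi_\theta(x)/\sigma_\theta\le C\sqrt{f_0(x)}\,e^{-|x-2\theta|^2/5}$.
- (b) With $Z=(Z_\theta)_\theta$, every convex $K\subset\mathbb R^M$ satisfies $|\mathbb P(Z\in K)-\mathbb P(\zeta\in K)|\le\nu_m$.
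- (c) With probability at least $1-\nu_m$, all probes satisfy
$$\Big|\frac1n\sum_is_\theta(X_i)^2-1\Big|\le n^{-1/4},\qquad\sum_i\frac{\varphi_\theta(X_i)}{f_0(X_i)}e^{\|X_i\|_1}\le n\sqrt{\sigma_\theta}. \tag{E3}$$

The same holds, with $m$ unchanged, for any sample size between $n/2$ and $n$.

*Proof.* (a) Let $F=f_0/\varphi$ and $R=\max_j|\mu_j|$. Then $\log F$ is $R$-Lipschitz, and
$$\varphi_\theta^2/f_0=e^{|\theta|^2}\varphi_{2\theta}/F .$$
Integrating shows that $\sigma_\theta^2+1$ is within constant factors of $e^{|\theta|^2}/F(2\theta)$. So $\sigma_\theta\ge e^{|\theta|^2/3}$, which gives $1/\sigma_\theta=\nu_m$. The same identity gives
$$\varphi_\theta^2/(\sigma_\theta^2f_0)\le Ce^{-|x-2\theta|^2/2+R|x-2\theta|},$$
which implies the last claim. Finally $\varphi_\theta/f_0\le Ce^{(|\theta|+R)|x|}$, and on $B$ this is at most $e^{m/50+O(\sqrt m)}$.

(b) The last pointwise bound and $t|x|\le t^2+|x|^2/4$ give
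$$\mathbb Es_\theta(X_1)^4\le Ce^{16(|\theta|+R)^2}\le N^{1/100}.$$
For distinct probes, (a) and their separation give
$$|\mathbb Es_\theta(X_1)s_{\theta'}(X_1)|\le C\int e^{-|x-2\theta|^2/5-|x-2\theta'|^2/5}dx+\nu_m=\nu_m .$$
So the covariance matrix $\Sigma$ of $Z$ is within $\nu_m$ of $I_M$ in Frobenius norm. Apply Bentkus's theorem to $Y_i=\Sigma^{-1/2}(s_\theta(X_i))_\theta$. The error is at most $m^CN^{1/100}n^{-1/2}=\nu_m$. By Pinsker's inequality, $\mathcal N(0,\Sigma)$ is within $\nu_m$ of $\mathcal N(0,I_M)$ in total variation.

(c) By Chebyshev's inequality, the first bound fails with probability at most $N^{1/100}n^{-1/2}$. The second sum has mean at most $Cne^{\sqrt d|\theta|}$. By Markov's inequality, it fails with probability at most $Ce^{\sqrt d|\theta|-|\theta|^2/6}$. Take a union bound over the probes. ∎

**Lemma 7 (Adding an atom).** Assume (E1) and (E3). Let $G$ be a fit, $\theta\in\mathcal P_m$, $1\le z\le m$ and $w=z/(\sigma_\theta\sqrt n)$. If $G$ has far atoms $\theta_l$, assume also (E2), that there are at most $M$ of them, and that $|\xi(\theta_l)-2\theta|\ge\log m$ for each $l$. Then, uniformly,
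$$L_n\big((1-w)f_G+w\varphi_\theta\big)-L_n(f_G)=zZ_\theta-z^2/2+o(1).$$

*Proof.* The left side equals $\sum_i\log(1+t_i+e_i)$, where
$$t_i=\frac{zs_\theta(X_i)}{\sqrt n},\qquad e_i=w\varphi_\theta(X_i)\Big(\frac1{f_G(X_i)}-\frac1{f_0(X_i)}\Big).$$
Since $X_i\in B$, Lemma 6(a) gives $|t_i|\le n^{-1/3}$. Taylor's formula and the first part of (E3) give
$$\sum_i\log(1+t_i)=zZ_\theta-z^2/2+o(1). \tag{10}$$
It remains to show that $\sum_i|e_i|=o(1)$. By Lemma 4(a),
$$|e_i|\le\frac{2w\varphi_\theta\,(|f^{\rm near}-f_0|+g)}{f_0^2}(X_i).$$
By Lemma 3(a) and (E3), the near terms sum to at most
$$CwH(f_G)\,n\sqrt{\sigma_\theta}\le m^C\sigma_\theta^{-1/2}=\nu_m .$$
By Lemmas 4(c) and 6(a), on $\Omega$,
$$\frac{w\varphi_\theta g}{f_0^2}\le\frac{m^C}{Nf_0}\sum_le^{-|x-2\theta|^2/5-|x-\xi(\theta_l)|^2/4}\le\frac{m^Ce^{-(\log m)^2/20}}{Nf_0}.$$
By (E2), the far terms also sum to $\nu_m$. ∎

Under (E1) to (E3), this yields the following implication for $1\le z\le m$:
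$$\text{at least }r\text{ probes have }Z_\theta\ge z\quad\Longrightarrow\quad\min_{1\le i\le r}D_n(i)\ge z^2/2-1. \tag{11}$$
Indeed, $\ell_n(k+i-1)$ is attained by a fit with fewer than $r$ far atoms. The points $2\theta$ are $2\log m$ apart, so each $\xi(\theta_l)$ is at distance less than $\log m$ from at most one of them. One of the $r$ probes therefore satisfies the hypothesis of Lemma 7, and adding it gains at least $z^2/2-1$.

**Proof of (a).** Choose $z>0$ with $z^2/2=u\lambda_n+1$. Then $p=\mathbb P(\zeta_1\ge z)=m^{-u+o(1)}$. Let $S$ be the number of probes with $Z_\theta\ge z$. Lemma 6(b), applied to one or two half-spaces at a time, gives
$$|\mathbb ES-Mp|\le\nu_m,\qquad\mathrm{Var}\,S\le Mp+\nu_m .$$
Since $Mp=m^{\kappa-u+o(1)}\to\infty$, Chebyshev's inequality gives $S\ge(\log n)^{\kappa-u-\varepsilon}$ with probability tending to one. Apply (11).

**Proof of (b).** We may assume $\kappa<u<\kappa+1/r$. Let $n_j=j^{(d+2)j}$. Its scale is $m_j=j^{1+o(1)}$, and $n_{j-1}/n_j\le j^{-d-2}$. For the block $I_j=\{n_{j-1}+1,\dots,n_j\}$, define
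$$Z'_{j,\theta}=|I_j|^{-1/2}\sum_{i\in I_j}s_\theta(X_i),\qquad\theta\in\mathcal P_{m_j}.$$
At time $n=n_j$, choose $z$ as in (a) and put $p=\mathbb P(\zeta_1\ge z+1)=m_j^{-u+o(1)}$. Now $Mp\to0$.

The event that exactly $r$ probes have $Z'_{j,\theta}\ge z+1$ is a disjoint union of $\binom Mr$ convex events. By Lemma 6(b), its probability is at least
$$\binom Mr\big(p^r(1-p)^{M-r}-\nu_{m_j}\big)=j^{-r(u-\kappa)+o(1)}.$$
These probabilities have a divergent sum, and the blocks are independent. So almost surely this event occurs for infinitely many $j$.

At time $n_j$ we have $\mathbb E(Z_\theta-Z'_{j,\theta})^2\le2n_{j-1}/n_j$. Hence $\max_\theta|Z_\theta-Z'_{j,\theta}|>1$ has probability at most $2Mj^{-d-2}$, which is summable. The failure probabilities of (E3) along $(n_j)$ are also summable. Together with Lemma 2, this shows that (11) applies for infinitely many $j$. ∎

## D Proof of Theorem 3

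By Theorem 1(c) and $\mathrm{pen}_n=o(n)$, almost surely $\hat q_n\ge k$ for large $n$. Since $\ell_n(k)\ge0$, the order $k+r$ is not selected when $\ell_n(k+r)<r\,\mathrm{pen}_n$. Conversely, if $\hat q_n\ge k$ and $D_n(1),\dots,D_n(r)$ all exceed $\mathrm{pen}_n$, then $\hat q_n\ge k+r$. We consider three cases.

- **$c>\kappa+1$.** Theorem 1(b) gives $\ell_n(k+r)\le(\kappa+1+\varepsilon)r\lambda_n$. For small $\varepsilon$, this eventually excludes every $r\ge1$.
- **$\kappa<c<\kappa+1$.** Theorem 1(a) excludes all $r\ge1$ with probability tending to one. Let $r_1=\lfloor1/(c-\kappa)\rfloor+1$, so that $\kappa+1/r_1<c$. Theorem 1(b) eventually excludes all $r\ge r_1$. Let $r_0=\lceil1/(c-\kappa)\rceil-1\ge1$, so that $c<\kappa+1/r_0$. Theorem 2(b), with $u$ between these two numbers, gives $\hat q_n\ge k+r_0$ infinitely often.
- **$c<\kappa$.** Let $0<2\varepsilon<\min(c,\kappa-c)$. The following hold with probability tending to one. Theorem 2(a) with $u=c+\varepsilon$ gives $\hat q_n-k\ge\lfloor(\log n)^{\kappa-c-2\varepsilon}\rfloor$. For $r\ge(\log n)^{\kappa-c+2\varepsilon}$, Theorem 1(a) gives $\ell_n(k+r)\le(c-\varepsilon)r\lambda_n$, which excludes these orders. ∎

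## E Proof of Theorem 4

Put $z=\sqrt{2u\lambda_n}$. The mixture $G_{n,\theta,u}$ has density $f_0(1+zs_\theta/\sqrt n)$.

**Proof of (a).** The likelihood ratio of $\mathbb P_{n,\theta,u}$ with respect to $\mathbb P$ has second moment
$$(1+z^2/n)^n\le(\log n)^{2u}.$$
By the Cauchy–Schwarz inequality, (E1) and (E3) still fail with probability $\nu_m$ under $\mathbb P_{n,\theta,u}$. On (E1), the bound (5) excludes all orders below $k$.

Under $\mathbb P_{n,\theta,u}$, the statistic $Z_\theta$ has mean $z$ and variance at most $1+zN^{1/100}/\sqrt n\le2$. So $Z_\theta\ge z-\sqrt z$ with probability at least $1-2/z$. Apply Lemma 7 to the fit attaining $\ell_n(k)$, which has no far atoms. It gives
$$D_n(1)\ge z^2/2-z^{3/2}-1>\mathrm{pen}_n,$$
so $\hat q_n>k$. All bounds are uniform in $\theta$.

**Proof of (b).** We use the blocks $I_j$ from Section C. For large $J$, consider all pairs $(j,\theta)$ with $J\le j<2J$ and $\theta\in\mathcal P_{m_j}$. Their number is $S=J^{1+\kappa+o(1)}$. Under $\mathbb Q_{j,\theta}$, let the observations in $I_j$ come from the mixture $G_{n_j,\theta,u}$ and all others from $f_0$, independently. Let $\mathbb Q$ be the average of these $S$ laws. We show that $\mathbb Q$ approaches $\mathbb P$ in total variation.

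Put $z_j^2=2u\lambda_{n_j}|I_j|/n_j$. Since $u<\kappa+1$, there is $\delta\in(0,1)$ with $z_j^2/2\le(1-\delta)\log S$. Apply (10) to each block. This needs only that the block lies in $B$ and satisfies the first part of (E3), which fails with probability $\nu_{m_j}$. Thus, with $\mathbb P$-probability tending to one,
$$\frac{d\mathbb Q}{d\mathbb P}=(1+o(1))\,Y,\qquad Y=\frac1S\sum_{j,\theta}\exp\big(z_jZ'_{j,\theta}-z_j^2/2\big).$$

The event $\{Y\le1-\varepsilon\}$ is convex in the variables $Z'_{j,\theta}$, and so are its sections. Using Lemma 6(b), replace the independent blocks one at a time by standard Gaussian vectors. This changes its probability by at most $\sum_j\nu_{m_j}=o(1)$.

Let $Y^*$ be the resulting average. Its terms are independent with mean one. For independent centred variables and $1\le p\le2$, von Bahr and Esseen (1965) prove $\mathbb E|\sum_iW_i|^p\le2\sum_i\mathbb E|W_i|^p$. Choosing $p\in(1,2]$ with $p(1-\delta)<1$, we get
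$$\mathbb E|Y^*-1|^p\le4S^{1-p}\max_je^{p(p-1)z_j^2/2}\le4S^{(p-1)(p(1-\delta)-1)}\to0 .$$
Therefore $\mathrm{TV}(\mathbb Q,\mathbb P)=\mathbb E(1-d\mathbb Q/d\mathbb P)_+\to0$.

Let $\mathcal E_J$ be the event that $\tilde q_{n_j}\ne k$ for some $J\le j<2J$. Strong consistency gives $\mathbb P(\mathcal E_J)\to0$, so $\mathbb Q(\mathcal E_J)\to0$. For each $J$, some pair $(j,\theta)$ then satisfies
$$\mathbb Q_{j,\theta}(\tilde q_{n_j}\ne k)\le\mathbb Q(\mathcal E_J)\to0 .$$
On the first $n_j$ observations, $\mathbb P_{n_j,\theta,u}$ and $\mathbb Q_{j,\theta}$ differ only in the first $n_{j-1}$ coordinates. Their $\chi^2$ divergence is at most $\exp(2u\lambda_{n_j}n_{j-1}/n_j)-1\to0$. Hence $\mathbb P_{n_j,\theta,u}(\tilde q_{n_j}=k)\to1$ along these pairs. ∎
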